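# Gradient Flow Trains Super-Expressive Models: One Elementary Formula with Two Parameters Learns Every Bounded Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a real-analytic elementary formula $\Phi(x;u,v)$, $x\in[0,1]^d$, with two trainable parameters. For every measurable $f$ with $|f|\le1$, gradient flow on the square loss converges to $f$ in $L^2$ from almost every point of a fixed rectangle. The construction also applies to targets in $\mathbb R^D$, where it disproves a conjecture of Yarotsky. We then construct fully connected sine-$2^x$ networks of constant depth and width $O(d\log(d/\epsilon))$ with a target-independent random initialization. When all weights are trained by gradient flow, gradient descent or SGD, these networks learn any Hölder function to accuracy $\epsilon$ with high probability. Trained on $n$ noisy samples, networks of width $d+\log_2n+O(1)$ attain the minimax rate.

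## 1. Introduction

ReLU networks need a number of weights exponential in $d$ to approximate Hölder functions on $[0,1]^d$. Periodic or floor activations remove this obstacle [17, 10]. In particular, Jiao et al. [6] reach accuracy $\epsilon$ with ReLU-sine-$2^x$ networks of depth 6 and width $O(d\log(d/\epsilon))$. With other activations the size need not depend on $\epsilon$ at all [9, 14, 18].

In all these results the weights are computed from the target. The activations in [6] were chosen so that SGD can be applied, but no convergence result was proved, and the generalization error was left open.

There are reasons to expect training to fail. The target is stored in the digits of a few weights, and the loss oscillates violently in those weights. Moreover, weights that depend continuously on the target cannot beat the classical rates [4]. Yarotsky [16, Section 5] made the expectation precise. He conjectured that if $\Phi:\mathbb R^W\to\mathbb R^D$ is elementary and $W<D$, then the targets that gradient flow learns form a Lebesgue null set.

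We show that super-expressive models can nevertheless be trained.

### 1.1. Main Contributions

- **One formula learns every bounded function.** For each $d$ there is an elementary analytic formula $\Phi(x;w)$, $w\in\mathbb R^2$, whose gradient flow satisfies
$$\lim_{t\to\infty}\|\Phi(\cdot\,;w(t))-f\|_{L^2([0,1]^d)}=0$$
for every $f$ with $|f|\le 1$ and almost every initial point in a fixed rectangle (Theorem 3.3). The formula does not depend on the target, on an accuracy or on a prior. Two is the least possible number of parameters.

- **Yarotsky's conjecture is false.** For each $D\ge3$ there is an elementary analytic map $\mathbb R^2\to\mathbb R^D$ whose gradient flow, started at the origin, learns almost every target in $[-1,1]^D$ (Corollary 3.4).

- **Training attains the network size of [6].** Fully connected sine-$2^x$ networks of constant depth and width $d\lceil\log_2N\rceil+O(1)$, with all weights trained, reach error $\omega_f(\sqrt d/N)+\delta$ with probability $1-\delta$ (Theorem 4.2, Corollary 4.3). On $n$ samples they attain the minimax rate $n^{-2\alpha/(2\alpha+d)}$ (Corollary 4.4).

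The models and their initializations are specially designed. We assume exact real arithmetic and do not claim efficient running time.

### 1.2. Related Works

Recent work on fixed-size networks gives explicit weights and determines the least number of neurons and bits [3, 5]. The structure of universal formulas is studied in [15]. These papers prove no training guarantees.

The closest work is Yarotsky's [16]. Given a probability measure on $\mathbb R^D$ and $\epsilon>0$, he builds a smooth map $\mathbb R^2\to\mathbb R^D$ whose gradient flow learns a set of targets of measure $1-\epsilon$. That map depends on the measure, is not elementary, and requires $D<\infty$. He proves his conjecture for formulas in which the sine has bounded arguments.

We take from [16] the plan of letting one parameter advance through stages while the other selects nested intervals. Storing many values in one weight through sines of rapidly growing frequency is the bit-extraction idea used in [6, 17]. Our contribution is a landscape in which the flow writes these digits itself and meets no stable critical point. Almost sure avoidance of unstable critical points is a familiar principle [8], and here an area argument suffices.

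For networks, Abbe and Sandon [2] and Abbe et al. [1] use designed initializations to make SGD emulate other learning algorithms. Kohler [7] proves nearly minimax rates for networks trained by gradient descent. These constructions have more weights than samples, hence exponentially many in $d$ on a Hölder class. The width of ours is logarithmic in the sample size.

Section 2 fixes notation. Section 3 constructs the formula, Section 4 constructs the networks, and Section 5 concludes.

## 2. Notations

Let $\omega_f(r)=\sup_{\|x-y\|_2\le r}|f(x)-f(y)|$. The class $\mathcal H^\alpha_\mu$, $0<\alpha\le1$, consists of the functions $f:[0,1]^d\to[-1,1]$ with $\omega_f(r)\le\mu r^\alpha$.

A *network* is a composition of affine maps and componentwise activations, with one activation per layer. Its depth is the number of affine maps, and its width is the largest layer dimension. We write $\Phi_\theta$ for it, where $\theta$ lists all entries of all matrices and bias vectors.

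An *elementary formula* is a finite expression in variables and real constants, built from arithmetic operations, $\exp$, $\log$, $\sin$ and $\arctan$. We require all denominators and all arguments of $\log$ to be positive everywhere, so the formula is real-analytic on the whole space. We write $\exp_s$ for the $s$-fold iterate of $\exp$.

The *gradient flow* of a $C^2$ function $L\ge0$ is $\dot w=-\nabla L(w)$. It exists for all $t\ge0$, since
$$\int_0^t|\nabla L(w(t'))|^2dt'\le L(w(0)),\qquad |w(t)-w(0)|^2\le tL(w(0)).\tag{2.1}$$

We use a step function and a bump function,
$$\gamma(t)=\frac16\sum_{i=0}^3(-1)^i\binom3i\mathrm{ReLU}(3t-i)^3,\qquad\beta(t)=\gamma(4t)-\gamma\Big(\frac{4t-1}5\Big).$$
Both have Lipschitz second derivatives. The step $\gamma$ equals $0$ for $t\le0$ and $1$ for $t\ge1$. It satisfies $\gamma(1/2)=1/2$, $\gamma'>0$ on $(0,1)$, and $\gamma'\le C\sqrt\gamma$. The bump $\beta$ vanishes outside $[0,3/2]$, rises to $1$ on $[0,1/4]$, and has $\beta'<0$ on $(1/4,3/2)$.

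We also need analytic substitutes for $\gamma$ and the floor function. Put $\sigma(y)=2^{-2^{-y}}$. For $M=e^\Lambda\ge1$, define $\gamma_M$ by replacing each $\mathrm{ReLU}(y)^3$ in $\gamma$ with $y^3\sigma(My)$, and set
$$\lfloor t\rfloor_M=t-\frac12+\frac1\pi\arctan\frac{\sin2\pi t}{1+1/M-\cos2\pi t}.$$
In the next two facts, derivatives are taken in $(t,\Lambda)$ and have order at most two.

**(A)** The difference $\gamma_M-\gamma$ and its derivatives are $O(1/M)$ everywhere, and $O(e^{-cM})$ for $t\notin[-1/5,6/5]$. Indeed, $y^3\sigma(My)-\mathrm{ReLU}(y)^3=M^{-3}\xi(My)$, where $\xi$ is $C^2$ and $\xi,\xi',\xi''$ decay exponentially.

**(B)** We have $|\lfloor t\rfloor_M-\lfloor t\rfloor|\le\min\{1,1/(M\operatorname{dist}(t,\mathbb Z))\}$. Where $\operatorname{dist}(t,\mathbb Z)\ge1/8$, the derivatives of this difference are $O(1/M)$. Both claims follow by differentiating in $1/M$, because the formula gives $\lfloor t\rfloor$ when $1/M=0$ and $t\notin\mathbb Z$. Everywhere, the first and second derivatives of $\lfloor t\rfloor_M$ are $O(M^C)$.

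## 3. Construction of the formula

We first analyze a model defined stage by stage, and then turn it into a single formula.

**Definition 3.1.** Let $(X,\nu)$ be a probability space and $k_0$ an integer. Measurable sets $\Omega_k$, $k\ge k_0-2$, form a *schedule* if

- (S1) $\nu_k:=\nu(\Omega_k)\ge2^{-k}$;
- (S2) any three consecutive sets are pairwise disjoint;
- (S3) for $j<k$, the set $\Omega_k$ is contained in $\Omega_j$ or disjoint from it.

Define
$$a_k=2^{-k^2},\quad\rho_k=2^{-3k^2},\quad b_k=2^{k^4},\quad h_k(v)=\begin{cases}2+v^2,&k\le k_0,\\10\cos(b_kv),&k>k_0.\end{cases}$$
Let $A_{k_0}(x,v)=2+v^2$. For $k>k_0$, let $A_k$ equal $h_k(v)$ on $\Omega_k$ and $A_{k-1}$ elsewhere. For $u=k+\tau$ with $k\ge k_0$ and $0\le\tau\le1$, put $g=\gamma(2\tau-1)$ and
$$F(x;u,v)=(1-g)A_k+gA_{k+1}+a_{k-1}\beta(\tau)\mathbf 1_{\Omega_{k-1}}+a_{k-2}\beta(\tau+1)\mathbf 1_{\Omega_{k-2}}.\tag{3.1}$$
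The pieces join to a $C^2$ function of $(u,v)$. Initial points will lie in
$$B_0=[k_0,k_0+\tfrac12]\times[-\tfrac12,\tfrac12].$$

**Lemma 3.2.** There is an absolute constant $k_*$ with the following property. Take a schedule with $k_0\ge k_*$, and let $k_1>k_0$ be an integer or $\infty$. Let $|f|\le1$, let $m_j$ be the mean of $f$ on $\Omega_j$, and put $E(u,v)=\frac12\|F(\cdot\,;u,v)-f\|^2_{L^2(\nu)}$. Suppose that $L\ge0$ is $C^2$ on $\mathbb R^2$ and
$$|\partial_u^i\partial_v^j(L-E)|\le2^{-4u^2}\qquad(0\le i+j\le2,\ \ k_0\le u\le k_1,\ \ |v|\le1).\tag{3.2}$$
Then, from almost every point of $B_0$, the gradient flow of $L$ reaches the line $u=k$ for every integer $k$ with $k_0<k\le k_1$. When it first does so,
$$|h_j(v)-m_j|\le\rho_j\qquad(k_0<j\le k).\tag{3.3}$$

The mechanism is as follows. As $u$ moves from $k$ to $k+1$, the gate $g$ switches on a cosine of much higher frequency on $\Omega_{k+1}$. A tiny motion of $v$ fits this cosine to $m_{k+1}$ and hardly changes the earlier values. If $v$ sits near a local maximum of the loss, then opening the gate raises the loss, so $u$ waits until $v$ has left.

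A force is also needed to move $u$ forward, and the last two terms of (3.1) provide it. Once a value has been locked by the next cosine, the model adds a small error of known sign to it. Removing this error drives $u$ onward and pays for the next, much smaller, error.

*Proof.* All constants are absolute, and all inequalities are claimed for $k_*$ large. We repeatedly use that $\rho_{k-2}/a_k^2\to0$, and that $b_{k+1}/b_k\ge2^{4k^3}$ exceeds any fixed power of $1/\rho_{k+2}$.

Call $[-\pi/4,\pi/4]$ the only *$k_0$-admissible* interval. For $k>k_0$, call a closed interval $I\subset[-\pi/4,\pi/4]$ *$k$-admissible* if

- its endpoints lie in $(\pi/b_{k+1})\mathbb Z$;
- (3.3) holds on $I$;
- at the two endpoints, $h_k-m_k$ has opposite signs and modulus at least $\rho_k/2$.

Fix $k_0\le k<k_1$ and a $k$-admissible $I$, and let $Q=[k,k+1]\times I$. Consider a trajectory from $B_0$ that has arrived in $[k,k+\frac12]\times I$. We show that, apart from a null set of initial points, it reaches $u=k+1$ with $v$ in a $(k+1)$-admissible interval. For each $k$ there are finitely many admissible intervals, so the lemma follows by induction.

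**Step 1: derivatives on $Q$.** Write $b=b_{k+1}$, $\rho=\rho_{k+1}$, $\varphi=bv$ and $g'=dg/du$. By (S3), $A_k$ takes a single value $H(v)$ on $\Omega_{k+1}$. This value is $h_j(v)$ for some $j\le k$, so $|H|\le3$ on $I$. Put
$$r=(1-g)H+10g\cos\varphi-m_{k+1}.$$
The functions $g$ and $\beta(\tau+1)$ are never both nonzero. Using this, (S2) and (3.2), we get
$$\partial_uL=-U+\nu_{k+1}\,g'\,r\,(10\cos\varphi-H)+O(\rho),\tag{3.4}$$
$$\partial_vL=-10\,\nu_{k+1}\,g\,b\,r\sin\varphi+O(b_k),\tag{3.5}$$
$$\Delta L\le\nu_{k+1}\,g\,b^2\,(200\sin^2\varphi-10\,r\cos\varphi)+O(b_k^2).\tag{3.6}$$
Here, with $\beta_j=\beta(u-j-1)$,
$$U=-\sum_{j\in\{k-2,\,k-1\}}\nu_j\,a_j\,\beta_j'\,(a_j\beta_j+h_j-m_j).$$
From (3.5) and the definition of $r$ we obtain two facts.

(a) If $g\ge\rho^2$, $|r|\ge\rho/2$ and $|\partial_vL|\le b_k$, then $|\sin\varphi|\le\rho^2$.

(b) If $g\ge1/2$ and $|\sin\varphi|\le1/2$, then $r$ and $10\cos\varphi-H$ have the same sign and modulus at least $1$. Indeed, $|10g\cos\varphi|>4$ while $|(1-g)H-m_{k+1}|\le5/2$.

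**Step 2: the driving force.** We claim that on $Q$
$$a_k^2\le U\le4^{-k}.\tag{3.7}$$
The upper bound follows from $U\le Ca_{k-2}$.

For the lower bound, put $z_j=a_j$ if $j\le k_0$ and $z_j=a_j^2$ if $j>k_0$. In the first case $1\le h_j-m_j\le4$, and in the second $|h_j-m_j|\le\rho_j$. Hence
$$U=\sum_{j\in\{k-2,\,k-1\}}\nu_jz_j(-\beta_j')\,y_j+O(\rho_{k-2}),\qquad\beta_j\le y_j\le5.$$
Note that $-\beta'\beta\ge c$ on $[1/3,4/3]$ and that $z_{k-1}\le8\cdot4^{-k}z_{k-2}$.

If $\tau\ge1/3$, the term $j=k-1$ is at least $c2^{-k}z_{k-1}$ and the other term is nonnegative. If $\tau\le1/3$, the term $j=k-2$ is at least $c2^{-k}z_{k-2}$ and the other term is $O(4^{-k}z_{k-2})$. In both cases
$$U\ge c'2^{-k}a_{k-1}^2-C\rho_{k-2}\ge a_k^2.$$

**Step 3: the flow can leave $Q$ only through $u=k+1$.** On the side $u=k$ we have $g'=0$, so $\dot u>0$ by (3.4) and (3.7).

At an endpoint of $I$ we have $h_{k+1}'=0$. Suppose first that $k>k_0$. Since $F=h_k$ on $\Omega_k$,
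$$\partial_vL=\nu_k(h_k-m_k)h_k'+O(b_{k-1}).$$
On $I$ we have $|h_k'|\ge9b_k$, so the first term has modulus at least $2^{-k}\rho_kb_k$ and dominates. It is positive at the right endpoint and negative at the left one. Thus $\dot v$ points strictly inward.

If $k=k_0$, then at $v=\pm\pi/4$ we have $h_{k+1}=10$. Hence $F-f\ge1$ and $\pm\partial_vF\ge0$ everywhere, with $\pm\partial_vF=\pi/2$ on $\Omega_k$. So $\pm\partial_vE\ge2^{-k}$, and $\dot v$ again points strictly inward.

**Step 4: almost every trajectory leaves $Q$.** Consider a critical point of $L$ in $Q$. By (3.4) and (3.7),
$$g'\,r\,(10\cos\varphi-H)\ge a_k^2/2.$$
All three factors are bounded, and $g'\le C\sqrt g$. Therefore $|r|\ge\rho$ and $g\ge\rho^2$, and (a) gives $|\sin\varphi|\le\rho^2$. Then $10\cos\varphi-H$ has the sign of $\cos\varphi$, and so does $r$. Thus $r\cos\varphi\ge\rho/2$, and (3.6) yields
$$\Delta L\le-2^{-k-1}\rho^3b^2+O(b_k^2)<0.$$

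For an integer $t_0$, let $Z$ be the set of initial points whose trajectory lies in $Q$ for all $t\ge t_0$. Such a trajectory approaches the compact set of critical points in $Q$. By Liouville's formula, the Jacobian $J_t=\exp(-\int_0^t\Delta L)$ of the time-$t$ map therefore tends to infinity at each point of $Z$.

For $t\ge t_0$ the time-$t$ map sends $Z$ injectively into $Q$, so $\int_ZJ_t\le\operatorname{area}(Q)$. By Fatou's lemma, $Z$ is null. Take the union over $t_0$.

**Step 5: the new value is correct at the exit.** Consider the time interval between the last visit to $\tau=3/4$ before the exit and the exit itself. On this interval $g\ge1/2$.

Since $|\dot u|\le C$, the times in this interval with $\tau\le7/8$ and $\dot u>0$ have measure at least $c$. By (2.1) and $L(w(0))\le C$, at one of them $|\partial_vL|\le b_k$.

Suppose that $|r|\ge\rho/2$ at that time. There $g'\ge c$, so (a), (b), (3.4) and (3.7) give
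$$\partial_uL\ge c2^{-k}-4^{-k}-O(\rho)>0.$$
This contradicts $\dot u>0$. Hence $|r|<\rho/2$ at that time.

This inequality persists until the exit. Indeed, if $|r|=\rho/2$, then $|\sin\varphi|>1/2$ by (b), and (3.5) gives
$$r\dot r=-100\,\nu_{k+1}\,g^2b^2r^2\sin^2\varphi+O(bb_k)<0.$$

At the exit $g=1$, so $|h_{k+1}(v)-m_{k+1}|\le\rho/2$. Thus $v$ lies strictly between two consecutive points of $(\pi/b)\mathbb Z$. Both belong to $I$, because the endpoints of $I$ lie in this lattice. Between them, $h_{k+1}$ runs monotonically through $[-10,10]$.

Between neighbouring points of $(\pi/b_{k+2})\mathbb Z$, the function $h_{k+1}$ changes by less than $\rho/2$. So the same monotone branch contains two points of this finer lattice at which $h_{k+1}-m_{k+1}$ lies in $[\rho/2,\rho]$ and $[-\rho,-\rho/2]$, respectively. They bound a $(k+1)$-admissible interval containing $v$. ∎

**Theorem 3.3.**

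(i) For every $d\ge1$ there are an elementary formula $\Phi(x;w)$, with $x\in\mathbb R^d$ and $w\in\mathbb R^2$, and a rectangle $B_0\subset\mathbb R^2$ with the following property. For every measurable $f:[0,1]^d\to[-1,1]$ and almost every $w(0)\in B_0$, the gradient flow of
$$L(w)=\tfrac12\|\Phi(\cdot\,;w)-f\|^2_{L^2([0,1]^d)}$$
satisfies $L(w(t))\to0$.

(ii) For every $D\ge3$ there are a map $\Phi:\mathbb R^2\to\mathbb R^D$ with elementary components and a rectangle $B_0$ such that the same holds for every $f\in[-1,1]^D$, with $L(w)=\frac12|\Phi(w)-f|^2$.

The proof lets the schedule sweep through finer and finer dyadic partitions. Only a bounded number of sweeps affect $F$ at a given $u$, so $F$ has a closed form involving floors and $\gamma$. We replace these by analytic substitutes whose sharpness grows fast enough to ensure (3.2).

*Proof.* (i) **The schedule.** Put $q=2^d$ and $k_0=\max\{k_*,3d+2\}$. Define
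$$K_n=c_0+c_1q^n,\qquad c_1=\frac{q^2}{q-1},\quad c_0=k_0-c_1q.$$
Then $K_1=k_0$ and $K_{n+1}-K_n=q^{n+2}$. For each integer $n\ge0$, number the dyadic cubes of side $2^{-n-2}$ by $K_n+1,\dots,K_{n+1}$, giving the cube that contains $x$ the index
$$\kappa(n,x)=K_n+1+\sum_{i=1}^d2^{(n+2)(i-1)}\lfloor2^{n+2}x_i\rfloor.$$
These cubes form a schedule:

- (S1) follows from $k_0\ge3d+2$ and $K_{n+1}-K_n\ge d$.
- (S2) holds because the last two cubes of a sweep lie in $\{x_1\ge1/2\}$ and the first two lie in $\{x_1<1/2\}$.
- (S3) holds for dyadic cubes of nonincreasing size.

**A closed form.** Write $\kappa=\kappa(n,x)$ and $\kappa^+=\kappa(n+1,x)$, and define
$$\begin{aligned}V(n)={}&\gamma(n)\,\big[\gamma(2u-2\kappa+1)-\gamma(2u-2\kappa^++1)\big]\,\big(10\cos(2^{\kappa^4}v)-2-v^2\big)\\&+\gamma(n+1)\,2^{-\kappa^2}\beta(u-\kappa-1).\end{aligned}$$
This expression makes sense for real $n$. Comparison with (3.1) shows that $F=2+v^2+\sum_{n\in\mathbb Z}V(n)$ for $u\ge k_0$.

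For integer $n$, the term $V(n)$ vanishes unless $n\ge0$ and $K_n\le u\le K_{n+2}$. In that case $n\le\ell\le n+3$, where
$$\ell=\ell(u)=\tfrac12\log_q\big(1+(u-c_0)^2/c_1^2\big).$$
Put $S(n)=2+v^2+\sum_{i=-4}^1V(n+i)$. Then $S(n)=F$ for each integer $n$ with $|n-\ell|\le1$. Therefore
$$F=\chi\,S(\lfloor\ell\rfloor)+(1-\chi)\,S(\lfloor\ell+\tfrac12\rfloor),\qquad\chi=\gamma(\tfrac12-\cos2\pi\ell).\tag{3.8}$$
In each product, the first factor vanishes near the jumps of the floor in the second.

**Smoothing in $x$.** Call a quantity *tame* if it is bounded by $\exp_s(u)$, for some $s$, whenever $u\ge k_0$, $|v|\le1$, $x\in[0,1]^d$ and $|n-\ell|\le8$.

Obtain $F_1$ from (3.8) by replacing each $\lfloor2^{n+2}x_i\rfloor$ with $\lfloor2^{n+2}x_i\rfloor_{M_n}$, where $M_n=\exp_{s_1}(n)$. The function (3.8) and its $(u,v)$-derivatives of order at most two are tame. They remain so if these floor values are changed by at most $1$, and they are Lipschitz in these values with tame constants. None of these bounds depends on $s_1$.

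By (B), each replacement has error $O(M_n^{-1/2})$ in $L^1(dx)$. Only integers $n\ge\max\{0,\ell-5\}$ contribute, and for them $u\le k_0+c_1q^{n+5}$. So, for $s_1$ large, the losses of $F_1$ and $F$ differ by at most $\frac12 2^{-4u^2}$, together with their derivatives of order at most two. This holds uniformly over $|f|\le1$. Fix such an $s_1$.

**Smoothing in $u$.** Obtain $\Phi$ from $F_1$ by replacing every $\gamma$, including those inside $\beta$, with $\gamma_M$, and the two remaining floors with $\lfloor\cdot\rfloor_M$. Here
$$M=e^\Lambda,\qquad\Lambda=\exp_{s_2}(u).$$
The result is an elementary formula.

The version of $S$ occurring in $F_1$, as a function of real $(n,u,v)$, has tame derivatives of order at most two, with tame Lipschitz constants. Take $s_2$ so large that $\Lambda$ exceeds all these bounds. Note that $\Lambda',\Lambda''\le\Lambda^4$. We estimate the change in the first product of (3.8), together with its $(u,v)$-derivatives of order at most two.

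- If $\operatorname{dist}(\ell,\mathbb Z)\ge1/8$, then (A), (B) and the chain rule bound the change by $O(\Lambda^C/M)$.
- If $\operatorname{dist}(\ell,\mathbb Z)\le1/8$, then $\frac12-\cos2\pi\ell<-1/5$. The original product vanishes, and the new one is $O(M^Ce^{-cM})$ by (A) and (B).

The second product is treated in the same way, with $\ell+\frac12$ in place of $\ell$. The constants do not depend on $s_2$. Hence, for $s_2$ large, the loss $L$ of $\Phi$ satisfies (3.2) with $k_1=\infty$, for every $|f|\le1$.

**Convergence.** By Lemma 3.2, almost every trajectory reaches $u=K_{n+1}$ for every $n\ge1$. At that moment $F$ is uniformly within $2a_{K_n}$ of the function $f_n$ obtained by averaging $f$ over dyadic cubes of side $2^{-n-2}$. Since $f_n\to f$ in $L^2$, the values of $L$ at these moments tend to zero. As $L(w(t))$ is nonincreasing, (i) follows.

(ii) Take $X=\{1,\dots,D\}$ with the uniform measure and $k_0\ge\max\{k_*,2+\log_2D\}$. Let the schedule run cyclically through the points of $X$. Then (3.8) holds with
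$$K_n=k_0+(n-1)D,\qquad\kappa(n,x)=K_n+x,\qquad\ell=1+(u-k_0)/D.$$
No smoothing in $x$ is needed, and the rest of the proof is unchanged, with $f_n=f$. The factor $1/D$ in the loss only rescales time. ∎

Following [16], call a target *learnable* if the gradient flow from $w(0)=0$ drives its loss to zero.

**Corollary 3.4.** Let $D\ge3$.

1. There is an elementary $\Phi:\mathbb R^2\to\mathbb R^D$ for which Lebesgue-almost every target in $[-1,1]^D$ is learnable. Thus the conjecture of [16, Section 5] is false.
2. For every Borel probability measure on $\mathbb R^D$ and every $\epsilon>0$, there is an elementary $\Phi:\mathbb R^2\to\mathbb R^D$ whose learnable targets have measure at least $1-\epsilon$.
3. For every Borel probability measure on $\{f\in L^2([0,1]^d):|f|\le1\}$, there is a two-parameter elementary formula for which almost every target is learnable.

*Proof.* By continuous dependence, the pairs $(f,w(0))$ with $\inf_tL(w(t))=0$ form a Borel set. Theorem 3.3 and Fubini's theorem give one initial point that works for almost every target. Translating it to the origin proves 1 and 3. For 2, restrict the measure to a cube $[-R,R]^D$ of measure at least $1-\epsilon$ and use $R\Phi$. ∎

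**Remark 3.1.** Results of [16] show that Theorem 3.3 is sharp in two respects. With one parameter, the learnable targets lie on a smooth curve or at its two ends [16, Proposition 2]. Also, "almost every" cannot be replaced by "every": for any fixed initial point, each topological 2-sphere of targets contains a target that is not learned [16, Theorem 4].

## 4. Construction of the network

We now use only the activations sine and $2^x$, and we train every weight. For a probability measure $P$ on $[0,1]^d\times[-1,1]$, let
$$R_P(\Phi)=\frac12\int(\Phi(x)-y)^2\,dP.$$
Gradient descent with step size $\eta$ is $\theta\leftarrow\theta-\eta\nabla_\theta R_P(\Phi_\theta)$. SGD replaces $P$ at each step by one independent draw from $P$.

The first lemma shows that a choice of scales makes all weights but two move slowly.

**Lemma 4.1.** Let $\Psi(x,w)$ be a network with smooth activations and inputs $(x,w)\in\mathbb R^d\times\mathbb R^2$. Let $B_0\subset\mathbb R^2$ be compact and let $T,\zeta>0$. Consider the architecture with input $x$ obtained by putting two sine layers, of widths $d$ and $d+2$, in front of $\Psi$.

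There are a time $T'>0$ and initial weights $\theta(0)$, in which only two biases depend on $w(0)$, such that
$$\sup_{x\in[0,1]^d}|\Phi_{\theta(T')}(x)-\Psi(x,w(T))|\le\zeta$$
for all $P$ and all $w(0)\in B_0$. Here $\theta(t)$ is the gradient flow of $R_P(\Phi_\theta)$ in all weights, and $w(t)$ is the gradient flow of $R_P(\Psi(\cdot,w))$ in $w$ alone.

*Proof.* For $\iota>0$, write the two new layers as
$$f_1=\sin(\iota W_1x+\iota c_1),\qquad f_2=\big(\sin(W_2f_1+\iota c_2),\ \sin(\iota W_3f_1+\iota^2w)\big).$$
Replace the first matrix $(W_4,W_5)$ of $\Psi$ by $(\iota^{-1}W_4,\iota^{-2}W_5)$.

Let $\vartheta$ list $W_1,\dots,W_5,c_1,c_2,w$ and the remaining weights of $\Psi$. Every actual weight has the form $\theta_i=\iota^{e_i}\vartheta_i$, with $e_i=2$ for the two coordinates of $w$ and $e_i\le1$ otherwise.

The function $s_\iota(z)=\sin(\iota z)/\iota$, with $s_0(z)=z$, is smooth in $(\iota,z)$. With $\xi=s_\iota(W_1x+c_1)$, the matrices $W_4$ and $W_5$ act on $s_\iota(W_2\xi+c_2)$ and $s_{\iota^2}(W_3\xi+w)$. So the output is smooth in $(x,\vartheta,\iota)$, including at $\iota=0$.

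Initialize $W_1=W_2=I$, $W_3=0$, $c_1=c_2=0$, $w=w(0)$, and the other coordinates as in $\Psi$. At $\iota=0$ the output is then $\Psi(x,w)$.

In the rescaled time $t/\iota^4$, the gradient flow reads
$$\dot\vartheta_i=-\iota^{4-2e_i}\,\partial_{\vartheta_i}R_P.$$
As $\iota\to0$, this vector field converges to the one that moves only $w$. The convergence and the Lipschitz constants are uniform on compact sets and uniform in $P$. By (2.1), the limiting trajectories stay in a fixed compact set up to time $T$. Gronwall's inequality proves the claim for small $\iota$, with $T'=\iota^4T$. ∎

Divide $[0,1]^d$ into $N^d$ equal cubes. Let $m_P(x)$ be the $P$-mean of $y$ over the cube containing $x$.

**Theorem 4.2.** There is an absolute constant $C_0$ with the following property. Let $N\ge3$, $p\in[1,\infty)$ and $0<\delta\le N^{-d}$. Then there exist

- a fully connected sine-$2^x$ architecture of depth at most $C_0$ and width at most $d\lceil\log_2N\rceil+C_0$,
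- an initialization in which two biases are uniformly distributed and all other weights are fixed,
- a time $T'>0$, a number $\zeta\in(0,\delta]$, and a set $\Gamma\subset[0,1]^d$ of volume at most $\zeta$,

such that the following holds. If the $x$-marginal of $P$ gives mass at least $\delta$ to every cube and at most $\zeta$ to $\Gamma$, then the gradient flow of $R_P$ in all weights satisfies
$$\|\Phi_{\theta(T')}-m_P\|_{L^p([0,1]^d)}\le\delta$$
with probability at least $1-\delta$. The same bound holds after $\lceil T'/\eta\rceil$ steps of gradient descent or SGD, for every step size $\eta$ below a positive threshold independent of $P$.

*Proof.* **A single sweep.** Put $K=N^d$. Choose $k_0\ge k_*$ with $2^{2-k_0}\le\delta$ and $2a_{k_0}^2<\delta^3/32$. Give the cube containing $x$ the index
$$j(x)=k_0+1+\sum_{i=1}^dN^{i-1}\lfloor Nx_i\rfloor,$$
and extend the numbering periodically. This is a schedule for the $x$-marginal of $P$. For $k_0\le u\le k_0+K$, the model (3.1) equals $G(j(x);u,v)$, where
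$$\begin{aligned}G(j;u,v)={}&2+v^2+\gamma(2u-2j+1)\big(10\cos(2^{j^4}v)-2-v^2\big)\\&+2^{-j^2}\beta(u-j-1)+2^{-(j-K)^2}\beta(u-j+K-1).\end{aligned}$$

Apply Lemma 3.2 with $f=m_P$, $k_1=k_0+K$ and
$$L(w)=\frac12\sum_{j=k_0+1}^{k_0+K}\nu_j\,(G(j;w)-m_j)^2.$$
If $w(0)$ is uniform on $B_0$, then almost surely $L$ eventually falls to $2a_{k_0}^2$ or below.

The probability that $L(w(T))<\delta^3/32$ therefore increases to $1$ with $T$. It is lower semicontinuous in the vector $(\nu_j,m_j)_j$, which ranges over a compact set. Hence a single $T$ makes it larger than $1-\delta/2$ for all $P$ under consideration. On this event, $\nu_j\ge\delta$ gives
$$|G(j;w(T))-m_j|\le\delta/4\quad\text{for all }j.\tag{4.1}$$
By (2.1), a closed ball $B$ independent of $P$ contains the unit neighbourhood of all trajectories up to time $T$.

**Realization by a network.** As in [6], we read off binary digits with sines. Replace each $\lfloor t\rfloor$ in $j(x)$ by
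$$\sum_{i=0}^{\lceil\log_2N\rceil-1}2^i\,\sigma\big(-M\sin(\pi t/2^i)\big).\tag{4.2}$$
As $M\to\infty$, this converges to $\lfloor t\rfloor$ locally uniformly on $(0,N)\setminus\mathbb Z$. The resulting index lies in a compact interval $J$ independent of $M$. Let $C_1$ bound $|G|$ and $|\nabla_wG|$ on $J\times B$. Also replace $\gamma$ by $\gamma_M$ in $G$.

For $\varrho=\sin$ or $\varrho=2^x$, the standard difference quotients
$$\frac{\varrho(1+\lambda z)-\varrho(1)}{\lambda\varrho'(1)}\to z,\qquad\frac{\varrho(1+\lambda z)+\varrho(1-\lambda z)-2\varrho(1)}{\lambda^2\varrho''(1)}\to z^2$$
converge in $C^1$ on compact sets as $\lambda\to0$. They let us carry values through layers and form products. The index takes three layers of width $d\lceil\log_2N\rceil+2$, counting the two neurons that carry $w$. The function $G$ takes an absolute number of further neurons.

Given $\zeta\in(0,\delta]$, let $\Gamma$ be a relatively open neighbourhood of the faces of the cubes, of volume at most $\zeta$. The replacements above give a network $\Psi(x,w)$ with the following properties for $w\in B$:

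- For $x\notin\Gamma$, $\Psi$ and $\nabla_w\Psi$ are within $\zeta$ of $G(j(x);w)$ and $\nabla_wG(j(x);w)$.
- For $x\in\Gamma$, they are bounded by $C_1+1$.

Hence $\nabla_wR_P(\Psi)$ differs from $\nabla L$ on $B$ by at most $C(1+C_1)^2\zeta$.

The quantities $T$, $B$ and $C_1$ do not depend on $\zeta$. For small $\zeta$, Gronwall's inequality and (4.1) show that training $w$ in $\Psi$ for time $T$ gives error at most $\delta/3$ outside $\Gamma$. The set $\Gamma$ adds at most $(C_1+2)\zeta^{1/p}$ to the $L^p$ error. For small $\zeta$, Lemma 4.1 now gives error at most $\delta/2$ for the flow in all weights, with probability at least $1-\delta/2$.

**Discrete steps.** Fix this network, and a ball containing the unit neighbourhood of all its flow trajectories up to time $T'$. On this ball the sample gradients are bounded and Lipschitz, uniformly in $(x,y)$.

Gradient descent is Euler's method for the flow. Until it leaves the ball, SGD adds a martingale with increments $O(\eta)$. By Doob's inequality, the maximum of this martingale over $\lceil T'/\eta\rceil$ steps has $L^2$ norm $O(\sqrt\eta)$. By the discrete Gronwall inequality, the last iterate of either method tends to $\theta(T')$ in probability as $\eta\to0$, uniformly in $P$. ∎

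In the next two corollaries, $X$ is uniform on $[0,1]^d$, $|Y|\le1$, and $f(x)=\mathbb E[Y\mid X=x]$. Training means any of the three methods of Theorem 4.2.

**Corollary 4.3.** Let $P$ be the law of $(X,Y)$. With probability at least $1-\delta$, the trained network satisfies
$$\|\Phi-f\|_{L^p}\le\omega_f(\sqrt d/N)+\delta.$$
In particular, let $0<\epsilon\le\mu/2$. A network of depth at most $C_0$ and width at most
$$d\left\lceil\log_2\Big(\sqrt d\,(2\mu/\epsilon)^{1/\alpha}\Big)\right\rceil+C_0$$
learns each $f\in\mathcal H^\alpha_\mu$ to $L^p$ accuracy $\epsilon$, with any prescribed probability less than one.

*Proof.* The measure $P$ satisfies the hypotheses of Theorem 4.2, and $|m_P-f|\le\omega_f(\sqrt d/N)$. For the second claim, take $N=\lceil\sqrt d\,(2\mu/\epsilon)^{1/\alpha}\rceil$ and $\delta\le\epsilon/2$ sufficiently small. ∎

**Corollary 4.4.** Let $n\ge3^{2\alpha+d}$. There is a sine-$2^x$ network of depth at most $C_0$ and width at most $d+\log_2n+C_0$, with a data-independent initialization, that has the following property. Train it on the empirical risk of $n$ independent copies of $(X,Y)$, and let $\widehat f$ be its output truncated to $[-1,1]$. If $f\in\mathcal H^\alpha_\mu$, then
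$$\mathbb E\|\widehat f-f\|_{L^2}^2\le C(d,\alpha,\mu)\,n^{-2\alpha/(2\alpha+d)}.$$

*Proof.* Take $N=\lfloor n^{1/(2\alpha+d)}\rfloor$, $K=N^d$, $p=2$ and $\delta=n^{-2}$, and let $P$ be the empirical measure.

The hypotheses of Theorem 4.2 hold unless some cube is empty or some sample lies in $\Gamma$. So its conclusion fails with probability at most $Ke^{-n/K}+n\delta+\delta=O(1/n)$. On that event the squared error is at most $4$.

The number $Z$ of samples in a given cube satisfies $\mathbb E[Z^{-1};Z>0]\le2K/n$. The bias–variance decomposition on each cube therefore gives
$$\mathbb E\big[\|m_P-f\|_{L^2}^2;\ \text{no cube is empty}\big]\le2K/n+\mu^2d^\alpha N^{-2\alpha}.$$
Both terms have the stated order. ∎

This is the minimax rate [11]. So, for the generalization question raised in [6], the trained networks are optimal in the number of samples up to a constant. No estimator can remove the dependence of the exponent on $d$.

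**Remark 4.1.** If $\arctan$ is also allowed as an activation, then Theorem 4.2 and its corollaries hold with constant depth and width $O(d)$, independent of $N$, $\epsilon$ and $n$. To see this, use $\lfloor t\rfloor_M$ in place of (4.2). The division is realized through $\lambda(\pi/2-\arctan\lambda z)\to1/z$ as $\lambda\to\infty$, which holds in $C^1$ on compact subsets of $(0,\infty)$.

Table 1 compares these results with earlier ones.

**Table 1.** Earlier results and ours.

| Paper | Model | Size | Weights obtained by | Guarantee |
|---|---|---|---|---|
| [6] | ReLU-sine-$2^x$ network | width $O(d\log\frac d\epsilon)$ | construction from $f$ | error $\epsilon$ on $\mathcal H_\mu^\alpha$ |
| [14, 18, 3] | special activations | independent of $\epsilon$ | construction from $f$ | error $\epsilon$ for continuous $f$ |
| [7] | sigmoid network | more than $n$ weights | gradient descent | nearly minimax rate |
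| [16] | non-elementary, prior-dependent | 2 parameters | gradient flow | loss $\to0$ for most $f\in\mathbb R^D$ |
| Theorem 3.3 | elementary, analytic | 2 parameters | gradient flow | loss $\to0$ a.s. for every $f$ bounded by 1 |
| Corollaries 4.3, 4.4 | sine-$2^x$ network | width $O(d\log\frac d\epsilon)$, or $O(d+\log n)$ | flow, descent or SGD | error $\epsilon$, or minimax rate |

**Remark 4.2.** Few parameters do not mean few bits. By the entropy estimate of Kolmogorov and Tikhomirov [12], describing every element of $\mathcal H^\alpha_\mu$ to uniform accuracy $\epsilon$ takes on the order of $\epsilon^{-d/\alpha}$ bits. As in all bit-extraction constructions [13], this information sits in the precision of the weights. Our results show that gradient training can put it there.

## 5. Conclusion

One elementary analytic formula with two parameters learns every bounded function by gradient flow, from almost every point of a fixed rectangle. The same mechanism disproves Yarotsky's conjecture. It also shows that networks of the size found in [6] can be trained in all their weights, and that they then attain the minimax rate.

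Two questions remain. The first is how the training time must grow with the accuracy when the number of parameters is small. The second is whether a comparable theorem holds for a standard random initialization.
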